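\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Communication Cost of Principal Subspace Analysis for Partitioned Big Data: Optimal Layouts, Algorithm, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Principal Subspace Analysis (PSA) is usually studied for data partitioned by samples or by features, and both partitions become expensive when the dimension $d$ and the number of samples $n\ge d$ are large. This paper determines, up to logarithmic factors, the number of bits that PSA requires under the best balanced partition of the data among $N$ machines. For a subspace of dimension $r$ with relative eigengap $\Delta$, the answer is
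\[
r\sqrt{dnN}\,\max\big\{(d/n)^{1/8}\Delta^{-1/2},\ \Delta^{-1/4}\big\},
\]
provided that $N$ and the storage per machine exceed a fixed polynomial in $r$, $1/\Delta$, $n/d$ and $\log n$. First, a lower bound is proved for every balanced assignment of entries to machines, deterministic or random, and for every protocol, with no restriction on messages, rounds or local computation. Second, a matching algorithm is given for block-partitioned data. Third, it is shown that the optimal blocks are not square: for small gaps they contain $(n/d)^{1/4}$ times as many samples as features, and square blocks lose a factor $(n/d)^{1/8}$ whatever algorithm is used.
\end{abstract}

\section{Introduction}
Principal Subspace Analysis (PSA) compresses the columns of a data matrix $X\in\R^{d\times n}$ by projecting them onto the top $r$-dimensional eigenspace of $XX^\T$. When $X$ is too large for one machine, it is spread over $N$ nodes, which must communicate in order to find this subspace. A designer then has two choices to make: how to partition the data, and which algorithm to run.

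Gang, Xiang and Bajwa~\cite{gxb} studied the two standard partitions. Their algorithm for sample-wise partitioned data has each node repeatedly send $d\times r$ matrices, and their algorithm for feature-wise partitioned data has each node send $n\times r$ matrices. They left open how to treat data for which $d$ and $n$ are both large, and suggested a random partition into blocks. This suggestion leads to a basic question. \emph{Among all partitions and all algorithms, which pair communicates the least, and how much does it communicate?} We answer this question when the number of nodes and the storage per node are both large.

\subsection{Relationship to Prior Work}
The sample-wise algorithm of~\cite{gxb} has been improved by subspace tracking~\cite{deepca} and by acceleration~\cite{aem}, which brings the number of iterations down to about $\Delta^{-1/2}$. These methods still send at least $Ndr$ numbers per iteration. Block partitions are classical for parallel matrix--vector products~\cite{hlp}. The Lanczos method on square blocks sends about $r\sqrt{dnN}\,\Delta^{-1/2}$ numbers in total.

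Three kinds of lower bounds are related to ours. The first kind concerns arbitrary protocols on a prescribed type of partition. Bounds of order $Ndr$ for low-rank approximation appear in~\cite{kvw,bwz}, but they do not grow as the eigengap closes. Likewise, the lower bound for regression in~\cite{ghadiri} is logarithmic in the condition number. The second kind captures the eigengap in a query model. In particular, Simchowitz, El Alaoui and Recht~\cite{ser} use a spiked random matrix to show that $\Omega(r\Delta^{-1/2}\log d)$ matrix--vector products are needed. A node, however, can send any function of its data. The third kind covers all data layouts but prescribes the arithmetic to be performed~\cite{itt,bdd}. Minimizing over both partitions and algorithms goes back to VLSI theory~\cite{thompson}, but we know of no such result for PSA that captures the eigengap.

Our algorithm is assembled from known ideas: variance-reduced shift-and-invert~\cite{garber}, from which the factor $(d/n)^{1/4}$ below originates, deflation~\cite{lazy}, and momentum with mini-batches~\cite{xu}. Our lower bound borrows from~\cite{ser} the use of a spike just above the transition of~\cite{bbp}. It also uses the Fisher-information view of communication constraints~\cite{bho} and the fact that a weak Gaussian observation decorrelates a posterior distribution~\cite{eldan,em}. Communication bounds for spiked models with independent samples at the nodes appear in~\cite{dh}.

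\subsection{Our Contributions}
The contributions of this paper are i) a lower bound on the total communication of PSA that holds for all balanced layouts and all protocols, ii) an algorithm for block-partitioned data that matches it up to logarithmic factors, jointly in $d,n,N,r$ and $\Delta$, and iii) the optimal shape of the blocks. The hard input distributions do not depend on the layout. Hence block partitioning, as proposed in~\cite{gxb}, is optimal once the blocks have the right shape, and randomizing the partition gives no further gain.

\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[d]=\{1,\dots,d\}$. The rows of $A$ indexed by $S$ form $A_S$, and $A_+$ is the positive part of a symmetric matrix $A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

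Section~\ref{sec:form} formulates the problem, Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:an} states and discusses the results. Section~\ref{sec:con} concludes. The proofs are in Appendices~\ref{app:up}--\ref{app:main}.

\section{Problem Formulation}\label{sec:form}
Let $X=[x_1,\dots,x_n]\in\R^{d\times n}$ with $\gamma:=d/n\le1$. Let $M=XX^\T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $Q\in\R^{d\times r}$ be an orthonormal basis of its top eigenspace. Given $\Delta,\epsilon\in(0,1/2]$, an input is \emph{admissible} if
\[
\epsilon\le\lambda_r\le\lambda_1\le1,\qquad \lambda_{r+1}\le(1-\Delta)\lambda_r .
\]
The first condition only fixes the numerical range of the data. On every admissible input, the nodes must with probability at least $0.9$ produce an orthonormal $\widehat Q\in\R^{d\times r}$ such that
\[
\|\widehat Q\widehat Q^\T-QQ^\T\|\le\epsilon .
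\]
Each row of $\widehat Q$ need only be known to one designated node.

A \emph{protocol} sends bits one at a time. The sender and recipient of each bit, and the decision to stop, are determined by the earlier bits and the public randomness. The bit is any measurable function of what the sender knows. The \emph{cost} is the expected total number of bits, maximized over admissible inputs. Our lower bounds allow every node to hear every bit, so they apply to every network topology.

\subsection{The Types of Data Partitions}
A \emph{layout} assigns each position in $[d]\times[n]$ to one of the $N$ nodes. It is \emph{balanced} if no node holds more than $2dn/N$ entries. A \emph{random layout} is drawn publicly and independently of $X$. In that case the protocol must be correct for each realization, and the expectation in the cost includes the layout.

The $p\times q$ \emph{block layout} splits the features into $p$ nearly equal groups and the samples into $q$ nearly equal groups, and gives each node one block. The sample-wise and feature-wise partitions are the cases $p=1$ and $q=1$. For a general layout, a \emph{row piece} is the set of entries that one node holds in one row, and its \emph{length} is its cardinality. \emph{Column pieces} are defined in the same way. The results are expressed through
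\[
T_1=\Delta^{-1/2},\qquad T_2=\max\{1,\gamma^{1/4}\Delta^{-1/2}\}.
\]

\section{Proposed Algorithm}\label{sec:alg}
Consider the $p\times q$ block layout, and let node $1$ hold the current iterate $y\in\R^d$. Suppose we want $\sum_jc_jx_jx_j^\T y$, where only $s$ of the coefficients $c_j$ are nonzero. Each node receives its slice of $y$. The $p$ nodes that share a selected sample add up $x_j^\T y$, and the $q$ nodes that share a feature group add up their slice of the result. The product therefore costs
\begin{equation}\label{eq:prod}
\cO(dq+sp)\ \text{numbers}.
\end{equation}
Subsampling reduces the second term but not the first, which is why the best blocks are not square.

Algorithm~\ref{alg}, \emph{Block-wise Distributed Shift-and-Invert (B-DSI)}, exploits this asymmetry. Here and below, $\ell=\log(n/(\epsilon\Delta))$.

\begin{algorithm}[h]
\caption{Block-wise Distributed Shift-and-Invert}\label{alg}
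\begin{algorithmic}[1]
\State $P\gets I$
\For{$s=1,\dots,r$}
\State Compute weights $a_j$ with $\epsilon/(2n)\le a_j-\|Px_j\|^2\le\epsilon/n$; write $A=PMP$; set $\sigma\gets2$
\Loop
\State $w\gets$ unit vector given by $C\ell$ power iterations with $(\sigma I-A)^{-1}$ from a Gaussian start
\State $g\gets1/\big(w^\T(\sigma I-A)^{-1}w\big)$
\State \textbf{if} $g\le\Delta\sigma/10$ \textbf{then} exit the loop \textbf{else} $\sigma\gets\sigma-g/2$
\EndLoop
\State $w_s\gets Pw/\|Pw\|$; $P\gets P-w_sw_s^\T$
\EndFor
\State \textbf{Return:} $\widehat Q=[w_1,\dots,w_r]$
\end{algorithmic}
\end{algorithm}

The linear systems are solved by two nested copies of one recurrence. For $0\preceq G\preceq I$ and $\delta\in(0,1/2]$, put $\alpha=1-\delta$ and $\nu=\delta^2/(2\alpha)$. Then
\begin{equation}\label{eq:rec}
y_{t+1}=2\alpha(Gy_t+b)-\alpha^2y_{t-1},\qquad y_{-1}=y_0=0,
\end{equation}
converges to $((1+\nu)I-G)^{-1}b$. Let $\nu_0$ and $\nu_1$ correspond to $\delta_0=T_2/(2T_1)$ and $\delta_1=1/(5T_2)$.

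The \emph{inner solver} applies $R=\nu_0((1+\nu_0)I-A/\sigma)^{-1}$. It runs $\cO(1/\delta_0)$ steps of~\eqref{eq:rec} with $G=A/\sigma$ and $\delta=\delta_0$. In each step, sample $j$ is kept independently with probability $\pi_j=\min\{1,C_1a_j/(\sigma\delta_0^3)\}$ and is given weight $1/\pi_j$, where $C_1$ is a large constant. The residual is then computed from all the samples, and the run is repeated on the residual $\cO(\ell)$ times.

The \emph{outer solver} applies $(I-A/\sigma)^{-1}=\nu_0^{-1}R(I-R)^{-1}$. It inverts $I-R$ by $\cO(T_2\ell)$ steps of~\eqref{eq:rec} with $G=(1+\nu_1)R$ and $\delta=\delta_1$. All transmitted numbers are rounded to $\cO(\ell)$ bits.

\section{Analysis and Discussion}\label{sec:an}
We begin with the guarantee for B-DSI, proved in Appendix~\ref{app:up}. It does not require the top $r$ eigenvalues to be distinct.

\begin{proposition}\label{prop:up}
On the $p\times q$ block layout, B-DSI solves the PSA problem at cost $\cO\big(r(dq\,T_1+np\,T_2)\,\ell^{C}\big)$.
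\end{proposition}

The lower bound rests on the spiked model
\begin{equation}\label{eq:spike}
X=\beta UV^\T+Z,\qquad \beta^2=\frac{1+\theta}{\sqrt{dn}},
\end{equation}
where $U\in\R^{d\times r}$, $V\in\R^{n\times r}$ and $Z\in\R^{d\times n}$ have independent standard Gaussian entries. The next lemma is the main technical result. It says that a typical piece must account for $\Omega(r/\theta)$ bits.

\begin{lemma}\label{lem:core}
There are absolute constants $\theta_0,c,C_0>0$ for which the following holds. Let $d\le n$, $0<\theta\le\theta_0$, $L\ge\max\{r,1/\theta,n/d,\log n\}$ and $\eta=L^{-C_0}$. Consider a layout in which each node holds at most $m$ entries, and at least $dn/10$ entries lie in column pieces of length at most $\chi\le d/20$. Consider a deterministic protocol of at most $B$ bits whose transcript determines an orthonormal $\widehat Q\in\R^{d\times r}$. Assume that
\begin{equation}\label{eq:hyp}
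\max\Big\{\frac m{dn},\ \frac1\chi,\ \frac B{dn},\ \frac{Bm}{(dn)^{3/2}}\Big\}\le\eta .
\end{equation}
Suppose that, under~\eqref{eq:spike}, $\|\widehat Q^\T U\|_F^2\ge\theta rd/100$ with probability at least $1/4$, or that $d=n$ and this holds with $V$ in place of $U$. Then
\[
B\ge c\,\frac{dn}{\chi}\cdot\frac r\theta .
\]
\end{lemma}

The proof, in Appendix~\ref{app:core}, follows the posterior mean of $U$ as the transcript is revealed. Near the transition, knowledge of $U$ can be sustained only if the transcript essentially reveals the product of almost every piece with the current posterior mean. We show that the permissible loss is $\cO(\theta^2)$ at all times. Meanwhile, the posterior mean has nearly orthogonal increments, and its normalized squared norm must reach order $r\theta$. It therefore passes through about $r\theta/\theta^2$ independent directions, and a typical piece must reveal a constant amount of information in each of them.

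The next lemma, proved in Appendix~\ref{app:pieces}, shows that each of the two terms in Proposition~\ref{prop:up} is unavoidable. From now on, $L=r\log n/(\gamma\Delta)$, and for suitable absolute constants we assume
\begin{equation}\label{eq:regime}
\Delta\le c,\qquad n^{-10}\le\epsilon\le c\sqrt\gamma,\qquad L^{C}\le N\le dn/L^{C}.
\end{equation}

\begin{lemma}\label{lem:pieces}
Assume~\eqref{eq:regime}, put $m=2dn/N$, and let $\rho,\chi\in[\sqrt m/L,\,L\sqrt m]$. Consider any PSA protocol on a balanced, possibly random, layout.
\begin{itemize}
\item[(i)] If, with probability at least $1/2$, at least $2dn/5$ entries lie in row pieces of length at most $\rho$, then the cost is at least $c\,r\,dn\,T_1/\rho$.
\item[(ii)] If, with probability at least $1/2$, at least $2dn/5$ entries lie in column pieces of length at most $\chi$, then the cost is at least $c\,r\,dn\,T_2/\chi$.
\end{itemize}
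When $\Delta\le c\sqrt\gamma$, both bounds also hold for $\epsilon=1/10$.
\end{lemma}

A node with limited storage cannot have most of its entries in both long row pieces and long column pieces. This gives the main theorem, whose proof is completed in Appendix~\ref{app:main}.

\begin{theorem}\label{thm}
Assume~\eqref{eq:regime}, and let
\[
B^\star=r\sqrt{dnN\,T_1T_2}=r\sqrt{dnN}\,\max\big\{(d/n)^{1/8}\Delta^{-1/2},\ \Delta^{-1/4}\big\}.
\]
Every PSA protocol on every balanced layout, deterministic or random, has cost at least $cB^\star$. When $\Delta\le c\sqrt{d/n}$, this holds even for $\epsilon=1/10$. Conversely, B-DSI has cost $\cO(B^\star\log^Cn)$ on a balanced block layout whose blocks have a ratio of samples to features of order
\[
T_1/T_2=\min\{(n/d)^{1/4},\ \Delta^{-1/2}\}.
\]
\end{theorem}

\subsection{Communication Cost and Scope}
When $n$ is comparable to $d$, the optimal cost is about $rd\sqrt{N/\Delta}$. In this case the communication of the Lanczos method on square blocks is essentially optimal, and no compression scheme, local preconditioner or irregular layout can improve it by more than logarithmic factors. Accelerated sample-wise methods send about $\sqrt N$ times more.

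When $n\gg d$, the conclusion changes. By Lemma~\ref{lem:pieces}(i), every protocol on square blocks costs $\Omega(r\sqrt{dnN}\,T_1)$. For small gaps this exceeds $B^\star$ by a factor $(n/d)^{1/8}$.

The upper bound needs only a $p\times q$ mesh. The sums and broadcasts in~\eqref{eq:prod} run along its rows and columns. Moving a vector to or from node $1$ adds $\cO(dp)$ numbers, and $p=\cO(q)$ for the optimal shape. A mesh is thus as good as a shared broadcast channel, up to logarithmic factors.

The theorem concerns total communication rather than latency or peak load. It assumes that each entry is initially stored once, in a place that does not depend on the data. Some restriction on $N$ is necessary, since one node needs no communication and about $dn\ell$ bits always suffice. However, the exponent $C$ in~\eqref{eq:regime} is not optimized, and we do not determine the cost outside that range.

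\section{Conclusion}\label{sec:con}
We determined the communication cost of PSA, up to logarithmic factors and in the range~\eqref{eq:regime}, when both the layout and the algorithm may be chosen. A block layout with suitably elongated blocks is optimal, and randomizing the layout does not help. It remains open to remove the logarithmic factors, to find the exact range of $N$ in which the formula holds, and to quantify the benefit of replicated storage.

\appendices
\section{Proof of Proposition~\ref{prop:up}}\label{app:up}
Call an error or a probability \emph{tiny} if it can be made at most $e^{-C\ell}$, for any prescribed $C$, by adjusting the constants in the algorithm.

\emph{The recurrence.} Suppose that $Gy_t$ in~\eqref{eq:rec} is computed with error $\zeta_t$, and let $y^*=((1+\nu)I-G)^{-1}b$. In terms of the Chebyshev polynomials $\mathsf U_t$ of the second kind,
\begin{equation}\label{eq:cheb}
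y_t-y^*=-\alpha^t\big(\mathsf U_t(G)-\alpha\mathsf U_{t-1}(G)\big)y^*+2\sum_{s<t}\alpha^{t-s}\mathsf U_{t-1-s}(G)\zeta_s .
\end{equation}
On $[0,1]$ we have $|\mathsf U_t|\le t+1$ and $|\mathsf U_t-\mathsf U_{t-1}|\le\sqrt2$. So the first term has norm at most $\alpha^t(2+\delta t)\|y^*\|$.

\emph{The inner solver.} Put $\lambda=\|A\|$, which is at least $\epsilon$ by interlacing, and suppose $\sigma-\lambda\ge\Delta\sigma/100$. The sampling errors are martingale differences with conditional second moment at most
\[
\sigma^{-2}\sum_{j:\pi_j<1}\|Px_j\|^2(x_j^\T Py_t)^2/\pi_j\le\delta_0^3\|y_t\|^2/C_1 .
\]
Since $\sum_tt^2\alpha^{2t}=\cO(\delta_0^{-3})$, the last term of~\eqref{eq:cheb} has second moment at most $(C/C_1)\max_{s<t}\E\|y_s\|^2$. For large $C_1$, induction gives $\E\|y_t\|^2\le16\|y^*\|^2$ for all $t$. Hence $\E\|y_t-y^*\|^2\le\|y^*\|^2/4$ at $t=\lceil C/\delta_0\rceil$. Each repetition on the residual divides the mean squared error by four, so the final relative error is tiny except with tiny probability.

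Because $\sum_ja_j\le2d\sigma$, a step uses $\cO(d/\delta_0^3)$ samples in expectation. Because $d/\delta_0^4\le16n$, \eqref{eq:prod} shows that one run and its residual cost $\cO(dq/\delta_0+np)$ numbers. Node $1$ normalizes each vector before sending it, and $1/\pi_j\le e^{\cO(\ell)}$. Rounding therefore adds only a tiny multiple of $\|y_t\|$ to $\zeta_t$, which is harmless by~\eqref{eq:cheb}.

\emph{The outer solver.} We have $\|R\|^{-1}\ge1+\Delta/(100\nu_0)\ge1+\nu_1$. So~\eqref{eq:cheb} applies to $G=(1+\nu_1)R$ with tiny relative errors $\zeta_t$. One application of $(\sigma I-A)^{-1}$ has tiny relative error and costs $\cO(\ell^2(dqT_1+npT_2))$ numbers.

\emph{The shift.} Except with tiny probability, the normalized Gaussian start has a component $e^{-\cO(\ell)}$ along a top eigenvector. The power iterations then give $g\in[0.9,1.1](\sigma-\lambda)$, and sufficiently accurate solves change the normalized iterate by a tiny amount. Each update multiplies $\sigma-\lambda$ by a factor in $[0.45,0.55]$ and preserves $\sigma-\lambda\ge\Delta\sigma/100$. The loop ends after $\cO(\ell)$ passes with $\sigma-\lambda\le\Delta\lambda/8$. At this shift, each power iteration damps the eigenvalues of $A$ below $(1-\Delta/2)\lambda$ by a factor of at least $5$ relative to the top one. So $w_s$ is within a tiny distance $\epsilon'$ of the span of the remaining eigenvectors.

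\emph{Deflation.} Let $A_s$ be the matrix after $s$ deflations, and let $\mathcal P_s$ project onto its top $r-s$ eigenvectors. For $s<r$, interlacing gives $\lambda_{r-s}(A_s)\ge\lambda_r$. Assume inductively that $\lambda_{r-s+1}(A_s)\le\lambda_{r+1}+Cs\epsilon'$. Then $w_{s+1}$ is within $2\epsilon'$ of a unit vector $w^*$ in the range of $\mathcal P_s$, so $A_{s+1}$ is within $C\epsilon'$ of $(I-w^*w^{*\T})A_s(I-w^*w^{*\T})$. This matrix commutes with $\mathcal P_s-w^*w^{*\T}$. Its eigenvalues are at least $\lambda_r$ on the range of that projector and at most $\lambda_{r-s+1}(A_s)$ on the complement. Weyl's inequality continues the induction, and the Davis--Kahan theorem gives
\[
\|\mathcal P_s-w_{s+1}w_{s+1}^\T-\mathcal P_{s+1}\|\le C\epsilon'/(\Delta\epsilon).
\]
Summing over $s$ yields $\|QQ^\T-\widehat Q\widehat Q^\T\|\le\epsilon$.

Finally, $\|Px_j\|^2=\|x_j\|^2-\sum_s(w_s^\T x_j)^2$, so the weights cost one full product per deflation. We abort any execution that exceeds the claimed cost by a large constant factor. By Markov's inequality, the success probability remains at least $0.9$. \qed

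\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
We first prove a deterministic inequality. It counts the directions visited by a matrix process with orthogonal increments.

\begin{lemma}\label{lem:det}
Let $y_0=0,y_1,\dots,y_J$ be matrices with $r$ columns whose increments have mutually orthogonal column spaces. Let $0\preceq W_j\preceq hI_r$ and $\Lambda_j=\sum_{l\le j}W_l$. Suppose that $\xi\ge0$ and $D_j:=\Lambda_j-y_j^\T y_j+\xi I\succeq0$ for all $j$. Then $P_j=h^{-2}\sum_{l\le j}y_lW_ly_l^\T$ satisfies
\[
3\ln\det(I+P_J)\ge\frac{\tr\Lambda_J}{2h}-r-\frac1{h^2}\sum_j\tr(W_jD_j).
\]
\end{lemma}
\begin{proof}
By scaling, take $h=1$. Put $G_j=y_j^\T(I+P_{j-1})^{-1}y_j$, $G_j'=y_j^\T(I+P_j)^{-1}y_j$ and $\Psi_j=\ln\det(I+D_j+G_j')$. Fix $j\ge1$, and write
\[
w=W_j^{1/2},\qquad \Phi=(I+wG_jw)^{-1},\qquad T=I+D_j+G_j .
\]
The matrix determinant and inversion lemmas give
\[
z_j:=\ln\frac{\det(I+P_j)}{\det(I+P_{j-1})}=-\ln\det\Phi\ge\tr(I-\Phi),\qquad G_j'=G_j-G_jw\Phi wG_j .
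\]
Since $G_jT^{-1}G_j\preceq G_j$, we get $\Psi_j-\ln\det T\ge\ln\det(I-\Phi^{1/2}wG_jw\Phi^{1/2})=-z_j$. Orthogonality of the increments gives $T-W_j=I+D_{j-1}+G_{j-1}'$. Therefore
\begin{align*}
\ln\det T-\Psi_{j-1}&\ge\tr(wT^{-1}w)\ge2\tr(\Phi W_j)-\tr(\Phi wTw\Phi)\\
&\ge\tr(\Phi W_j)-\tr(W_jD_j)-\tr(I-\Phi)\\
&\ge\tr W_j-\tr(W_jD_j)-2z_j,
\end{align*}
where we used $\Phi\preceq I$ and $W_j\preceq I$. Add the two inequalities and sum over $j$. Because $G_J'\preceq y_J^\T y_J$, we have $\Psi_J-\Psi_0\le\ln\det(I+\Lambda_J)\le\tr\Lambda_J/2+r$, and the claim follows.
\end{proof}

\subsection{Setup}
Call a random matrix $\xi$ \emph{tame} if $(\E\|\xi\|_F^s)^{1/s}\le C_sL^C$ for every $s\ge1$. Call it \emph{negligible}, written $\xi\approx0$, if also $\E\|\xi\|_F\le CL^C\eta^c$. These constants do not depend on $C_0$, which is chosen last. Write $A\lesssim A'$ if $A\preceq A'+\xi I$ for a negligible scalar $\xi$.

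Negligibility is preserved by conditional expectations, by sums of $L^C$ terms with uniform constants, and by square roots of nonnegative scalars. By H\"older's inequality, it is also preserved by multiplication with a tame factor, and a tame $\xi\ge0$ is negligible if $\sqrt\xi$ is. We apply these rules a bounded number of times in succession.

Pad the protocol to exactly $B$ bits, and let $\Pi_t$ denote the first $t$ bits. Put $\kappa=\eta^{1/4}$, and write
\[
Z=\sqrt\kappa\,Z''+\sqrt{1-\kappa}\,Z',\qquad Y=\beta UV^\T+\sqrt\kappa\,Z'',
\]
with $Z',Z''$ independent standard Gaussian matrices. Let $X^{(k)},Y^{(k)},Z^{(k)}$ denote the restrictions to the $m_k$ entries of node $k$. We add two auxiliary objects that the protocol does not see.
\begin{itemize}
\item The first is an observation $\Omega=\sqrt\tau\binom UV+\Xi$. Here $\tau$ is uniform on $[0,\kappa]$ and $\Xi=\binom{\Xi_U}{\Xi_V}$ is standard Gaussian, independently of each other and of everything above.
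\item The second is a random group of entries. In each column, every piece longer than $\chi$ is a group. The other pieces are merged greedily into groups with sizes in $[\chi,2\chi]$, and the remainder of fewer than $\chi$ entries is attached to some group of that column. Choose an independent uniformly random entry, and let $S_*\subseteq[d]$ be the set of rows of its group. Then $|S_*|\ge\chi$ and $\Pr(|S_*|\le3\chi)\ge1/10-\chi/d\ge1/20$.
\end{itemize}

Let $\cF_t$ be generated by $U,V,Z'',\tau,\Xi$, the random group and $\Pi_t$. The inputs that produce a given transcript form a product set over the nodes. Hence, given $\cF_t$, the parts of $Z'$ held by different nodes are independent, and the law of the part of node $k$ depends only on $(\Pi_t,Y^{(k)})$. The same holds at stopping times.

Fix a partition of the entries and a stopping time $t$. For each part $a$, let $\mathsf D_a$ be the relative entropy of the conditional law of $Z'_a$ given $\cF_t$ with respect to the standard Gaussian law, and let $C_a$ be its covariance. Relative entropy to a product measure is superadditive, and the Gaussian maximizes entropy for a given covariance. Therefore
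\begin{equation}\label{eq:kl}
\sum_a\E\mathsf D_a\le I(Z';\Pi_B\mid\cF_0)\le B,\qquad 2\mathsf D_a\ge\tr(C_a-I-\ln C_a).
\end{equation}
As $x-1-\ln x\ge(1-x)_+^2/2$, it follows that
\begin{equation}\label{eq:gam}
\sum_a\E\|(I-C_a)_+\|_F^2\le4B .
\end{equation}

Define the martingale $\Sigma_t=\beta\E[Z\mid\cF_t]V$, which does not depend on the auxiliary objects. Set $t_0=0$. Let $t_j$ be the first $t>t_{j-1}$ with $\|\Sigma_t-\Sigma_{t_{j-1}}\|_F^2\ge\theta^2d$, or $t_j=B$ if there is none. We use $j\le J:=\lceil100\beta^2nr/\theta^2\rceil\le CL^C$. Since $\E\|\Sigma_B\|_F^2\le\beta^2dnr$, orthogonality of martingale increments gives $\Pr(t_J<B)\le1/100$.

A bit from node $k$ changes only the term $\beta\E[Z^{(k)}V\mid\cF_t]$ of $\Sigma_t$. By Doob's inequality,
\[
\E\max_t\|\Sigma_t-\Sigma_{t-1}\|_F^4\le C\beta^4\sum_k\E\|Z^{(k)}V\|_F^4\le C\beta^4r^2\sum_km_k^2\le Cr^2m .
\]
Since $m/d^2\le L\eta$, the largest jump divided by $\sqrt d$ is negligible. So is $\Sigma_0/\sqrt d$. Thus
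\begin{equation}\label{eq:jump}
\|\Sigma_{t_j}-\Sigma_{t_{j-1}}\|_F/\sqrt d\lesssim\theta .
\end{equation}

For $j\ge1$, let $H_j=(t_1,\dots,t_j,\Pi_{t_j})$, $\cG_j=\sigma(H_j,\tau,\Omega)\subseteq\cF_{t_j}$, and
\[
U_j=\E[U\mid\cG_j],\qquad V_j=\E[V\mid\cG_j].
\]
Set $U_0=0$. Below, $S$ denotes either $[d]$ or $S_*$. In both cases $|S|\ge1/\eta$, and a uniform element of $S$ is uniform in $[d]$. Write $\langle A,A'\rangle_S=A_S^\T A_S'/|S|$, $A_j^S=\langle U_j,U_j\rangle_S$ and $A_j=A_j^{[d]}$. All the normalized quantities used below are tame by Jensen's inequality.

\subsection{The Posterior Means Have Nearly Orthogonal Increments}
We use two standard identities. Let $W$ be a Gaussian vector and $H$ any side information, with $(W,H)$ independent of the standard Gaussian noise $\Xi$. Let $K_\tau$ be the conditional covariance of $W$ given $H$ and $\sqrt\tau W+\Xi$. Then~\cite{gsv,eldan,em}
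\begin{equation}\label{eq:immse}
\frac{\mathrm d}{\mathrm d\tau}I(W;\sqrt\tau W+\Xi\mid H)=\frac12\E\tr K_\tau,\qquad \frac{\mathrm d}{\mathrm d\tau}\E K_\tau=-\E K_\tau^2 .
\end{equation}
Take $W$ to be the vector of entries of $U$ and $V$. Averaging the second identity over $\tau\in[0,\kappa]$ gives $\E K_\tau^2\preceq I/\kappa$. So the principal submatrix $K'$ belonging to any fixed $s$ rows of $U$ or $V$ satisfies
\begin{equation}\label{eq:pin}
\E\|K'\|_F^2\le rs/\kappa .
\end{equation}
Let $A\in\R^{d\times r}$ be $\cG_j$-measurable with $\langle A,A\rangle_S$ tame. Each entry of $\langle A,U-U_j\rangle_S$ has conditional second moment at most $\|A_S\|_F^2\|K'\|_F/|S|^2$, where $K'$ belongs to the rows $S$ and $H=H_j$. Since $\kappa|S|\ge\eta^{-3/4}$, we obtain
\begin{equation}\label{eq:orth}
\langle A,U-U_j\rangle_S\approx0,\qquad\text{and hence}\qquad\langle U_l,U_j-U_l\rangle_S\approx0\quad(l\le j).
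\end{equation}

\subsection{The Revealed Directions Miss the Unknown Part of the Spike}
Fix $j$. Let $C_i$ be the covariance of row $i$ of $Z'$ given $\cF_{t_j}$, and let $\Gamma_i=(I-C_i)_+$. We claim that
\begin{equation}\label{eq:dec}
\frac1{dn}\sum_{i=1}^d\|\Gamma_i(V-V_j)\|_F^2\approx0 .
\end{equation}
The matrix $\Gamma_i$ is block diagonal over the nodes. Its block $\Gamma_{ik}$, which we extend by zeros, is a function of $(H_j,Y^{(k)})$. Let $V^k=\E[V\mid\cG_j,Y^{(k)}]$, and let $K_{ik}$ be the corresponding conditional covariance of the rows of $V$ indexed by the piece $(i,k)$. By~\eqref{eq:gam}, \eqref{eq:pin} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dec1}
\sum_{i,k}\E\|\Gamma_{ik}(V-V^k)\|_F^2\le\sqrt r\sum_{i,k}\E\|\Gamma_{ik}\|_F\|K_{ik}\|_F\le2r\sqrt{B\,dn/\kappa}\le2r\,dn\,\eta^{3/8}.
\end{equation}

To compare $V^k$ with $V_j$, consider a reference law in which $(Y^{(k)},X^{(k)})$ is generated without the spike and $t_1,\dots,t_j$ are independent and uniform on $\{0,\dots,B\}$. Under this law, the product structure of transcripts makes $Y^{(k)}$ and $(U,V)$ independent given $H_j$. Their true conditional mutual information is at most the relative entropy to any such law, so
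\[
I(U,V;Y^{(k)}\mid H_j)\le\frac{\beta^2rm}{2\kappa}+J\ln(B+1)=:I_0 .
\]
Integrate the first identity in~\eqref{eq:immse} with $H=H_j$ and with $H=(H_j,Y^{(k)})$, and subtract. This gives
\[
\E\|V^k-V_j\|_F^2\le\frac2\kappa I(Y^{(k)};\sqrt\kappa W+\Xi\mid H_j)\le\frac{2I_0}\kappa .
\]
Now choose $k$ independently with probability $m_k/(dn)$, and put $\xi=m_k^{-1}\sum_i\|\Gamma_{ik}(V^k-V_j)\|_F^2$. This variable is tame, because it is at most an average of $m_k$ squared row norms of $V^k-V_j$. Also $\xi\le\|V^k-V_j\|_F^2\,m_k^{-1}\sum_i\|\Gamma_{ik}\|_F^2$. By~\eqref{eq:gam} and~\eqref{eq:hyp},
\[
\E\sqrt\xi\le\Big(\frac{2I_0}\kappa\cdot\frac{4B}{dn}\Big)^{1/2}\le CL^C\eta^{1/4}.
\]
Hence $\xi\approx0$. Together with~\eqref{eq:dec1}, this proves~\eqref{eq:dec}.

\subsection{A Conservation Inequality}
Write $\Sigma=\Sigma_{t_j}$, and let $z_i^\T$ be row $i$ of $Z$. By the definition of conditional covariance,
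\[
\langle\Sigma,\Sigma\rangle_S=\frac{\beta^2}{|S|}\sum_{i\in S}\Big(\E[V^\T z_iz_i^\T V\mid\cF_{t_j}]-(1-\kappa)V^\T C_iV\Big).
\]
Given $V$, the matrices $\beta^2V^\T(z_iz_i^\T-I)V$ are independent and centered. They are tame, so their average over $S$ is negligible. Using $C_i\succeq I-\Gamma_i$ and then~\eqref{eq:dec}, we get
\begin{equation}\label{eq:upper}
\langle\Sigma,\Sigma\rangle_S\lesssim\frac{\beta^2}{|S|}\sum_{i\in S}V^\T\Gamma_iV\approx\frac{\beta^2}{|S|}\sum_{i\in S}V_j^\T\Gamma_iV_j\preceq\beta^2V_j^\T V_j .
\end{equation}

For a lower bound, let $G=U-\beta ZV-\sqrt\tau\,\Xi_U$. Given $(V,\Xi_V,\tau)$, the matrices $G,X,\Omega$ are jointly Gaussian, and $G$ is uncorrelated with the other two. So $G$ is conditionally independent of them, and its rows are independent with covariance $(1+\tau)I+\beta^2V^\T V$. Given $(X,\Omega,\tau)$, the matrix $U_j$ belongs to a list of at most $(B+1)^J$ candidates, one for each value of the stopping times. The Gaussian maximal inequality, applied to their normalized columns on $S$, gives $\langle U_j,G\rangle_S\approx0$. Conditioning on $\cF_{t_j}$, and using $\tau\le\kappa$ and~\eqref{eq:orth}, we obtain
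\begin{equation}\label{eq:stein}
\langle U_j,\Sigma\rangle_S\approx\langle U_j,U\rangle_S\approx A_j^S .
\end{equation}
Moreover, $\langle U,U\rangle_S\approx I$ and $\langle U,\Sigma\rangle_S=\E[\langle U,\beta ZV\rangle_S\mid\cF_{t_j}]\approx0$. Expanding the Gram matrix of $\Sigma-U_j+UA_j^S$, which is positive semidefinite, now yields
\begin{equation}\label{eq:lower}
A_j^S+(A_j^S)^2\lesssim\langle\Sigma,\Sigma\rangle_S .
\end{equation}

The proofs of~\eqref{eq:orth}--\eqref{eq:lower} remain valid when rows and columns are exchanged, with the same stopping times and with $S=[n]$. Let $\Gamma'_{u,j}$ be the analogue of $\Gamma_i$ for column $u$ at time $t_j$, and put
\[
\bar A_j=\frac1{dn}\sum_{u=1}^nU_j^\T\Gamma'_{u,j}U_j\preceq A_j .
\]
The exchanged forms of~\eqref{eq:upper} and~\eqref{eq:lower} give
\begin{equation}\label{eq:V}
V_j^\T V_j/n\lesssim\beta^2d\,\bar A_j .
\end{equation}
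With $\omega=\beta^4dn=(1+\theta)^2$, we arrive at
\begin{equation}\label{eq:cons}
A_j^S+(A_j^S)^2\lesssim\langle\Sigma_{t_j},\Sigma_{t_j}\rangle_S\lesssim\omega\bar A_j\preceq\omega A_j .
\end{equation}

Take $S=[d]$ and $\theta_0$ small. The first consequence of~\eqref{eq:cons} is
\begin{equation}\label{eq:loss}
\omega A_j-\bar A_j\lesssim\omega^{-1}\big((\omega^2-1)A_j-A_j^2\big)\preceq5\theta^2I .
\end{equation}
The second is $A_j^2\lesssim(\omega-1)A_j$, which implies $A_j\lesssim3\theta I$. By~\eqref{eq:stein} and~\eqref{eq:cons}, the normalized Gram matrix of $\Sigma_{t_j}-U_j$ is therefore $\lesssim(\omega-1)A_j\lesssim9\theta^2I$. Combined with~\eqref{eq:jump}, this gives
\begin{equation}\label{eq:step}
\|U_j-U_{j-1}\|/\sqrt d\lesssim7\theta .
\end{equation}

\subsection{Counting the Revealed Directions}
Let $h=2400\,\theta^2$. Let $W_j$ be the matrix $\omega\langle U_j-U_{j-1},U_j-U_{j-1}\rangle_{[d]}$ with its eigenvalues capped at $h$. By~\eqref{eq:step}, capping makes a negligible change. Thus~\eqref{eq:orth} gives $\Lambda_j:=\sum_{l\le j}W_l\approx\omega A_j$.

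For the random group, put $v_j=(U_j)_{S_*}/\sqrt{|S_*|}$ and $P=h^{-2}\sum_jv_jW_jv_j^\T$. Construct $y_j$ by placing the increments of $v_j$ in mutually orthogonal copies of $\R^{S_*}$. By~\eqref{eq:orth}, $y_j^\T y_l\approx v_j^\T v_l$. By~\eqref{eq:cons} with $S=S_*$, there is a negligible $\xi\ge0$ such that, for all $j$,
\[
0\preceq D_j:=\Lambda_j-y_j^\T y_j+\xi I\approx\omega A_j-v_j^\T v_j .
\]
The quantity $\ln\det(I+P)$ is a function of the Gram matrix $h^{-2}[W_j^{1/2}v_j^\T v_lW_l^{1/2}]_{j,l}$, and this function is $1$-Lipschitz in trace norm on positive semidefinite matrices. Lemma~\ref{lem:det} therefore gives
\begin{equation}\label{eq:logdet}
\frac{\tr\Lambda_J}{2h}-r-\frac1{h^2}\sum_j\tr(W_jD_j)\lesssim3\ln\det(I+P).
\end{equation}

Let $C_j^*$ be the covariance of $Z'$ on the random group given $\cF_{t_j}$, and let $R_j=I-(I-C_j^*)_+$. Groups are unions of pieces, so $I-R_j$ is a diagonal block of some $\Gamma'_{u,j}$, and the average of $v_j^\T(I-R_j)v_j$ over the random group is exactly $\bar A_j$. Since $W_j$ does not depend on the group, \eqref{eq:loss} implies
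\begin{equation}\label{eq:slack}
\sum_j\E\tr\big(W_j(D_j+v_j^\T R_jv_j)\big)\lesssim5\theta^2\,\E\tr\Lambda_J .
\end{equation}

The function $f(x)=x/(1+x)$ is operator monotone and operator concave on $[0,\infty)$, and $f(x)\le\min\{x,1\}\le2f(x)$. As $\E[C_J^*\mid\cF_{t_j}]\preceq C_j^*$, it follows that $\E[R_J\mid\cF_{t_j}]\preceq2R_j$. Both $v_j$ and $W_j$ are $\cF_{t_j}$-measurable, so
\begin{equation}\label{eq:final}
\E\tr(PR_J)\le\frac2{h^2}\sum_j\E\tr(W_jv_j^\T R_jv_j).
\end{equation}

Let $\mathsf D_*$ be the relative entropy in~\eqref{eq:kl} for the random group at time $t_J$. Since $\ln\det A\le\tr(A-I)$ for $A\succ0$,
\[
2\mathsf D_*\ge\tr(R_J-I-\ln R_J)\ge\ln\det(I+P)-\tr(PR_J).
\]
Multiply this by the indicator of $\{|S_*|\le3\chi\}$ and take expectations. By~\eqref{eq:kl}, the left side is at most $6\chi B/(dn)$. The event has probability at least $1/20$ and is independent of $\Lambda_J$. The subtracted terms are nonnegative, so the indicator can be dropped from them. By~\eqref{eq:logdet}--\eqref{eq:final}, for $C_0$ large,
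\begin{equation}\label{eq:end}
\frac{6\chi B}{dn}\ge\Big(\frac1{120h}-\frac{10\theta^2}{h^2}\Big)\E\tr\Lambda_J-\frac r2\ge\frac{\E\tr A_J}{240h}-r .
\end{equation}

Finally, $\widehat Q'=\widehat Q\,\mathbf 1\{t_J=B\}$ is $\cG_J$-measurable. Applying~\eqref{eq:orth} to $\sqrt d\,\widehat Q'$ gives
\[
\tr A_J\ge\|\widehat Q'^\T U_J\|_F^2/d\approx\|\widehat Q'^\T U\|_F^2/d .
\]
The last quantity is at least $\theta r/100$ with probability at least $0.24$. Hence $\E\tr A_J\ge\theta r/500$ for $C_0$ large. If instead $d=n$ and $\widehat Q$ is correlated with $V$, the same argument and~\eqref{eq:V} give this bound. For $\theta_0$ small, the right side of~\eqref{eq:end} is then at least $cr/\theta$. \qed

\section{Proof of Lemma~\ref{lem:pieces}}\label{app:pieces}
Under~\eqref{eq:regime}, each of $d$, $m$ and $N$ exceeds any prescribed power of $L$, and $\log d$ is comparable to $\log n$.

\subsection{Reduction to Deterministic Protocols}
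Fix a small constant $\varsigma>0$ and a protocol of cost $B_0$. Run it a constant number of times, announce each output with $\cO(dr\log n)$ bits, and select an output that is close to a majority of them. The transcript now determines an estimate with error at most $4\epsilon$, except with probability $\varsigma$. Abort after $B=C(B_0+dr\log n)$ bits, which adds at most $\varsigma$ to the failure probability.

Each input distribution below is independent of the layout and is admissible with probability at least $1-\varsigma$. Consider any event of probability at least $1/10$ that concerns only the layout and, in case (i), a random set of columns. By averaging, we can fix these and the protocol's randomness so that the event holds and the failure probability is at most $30\varsigma$.

The term $dr\log n$ is much smaller than the claimed bounds, so it suffices to prove them for $B$. We may assume $B\le L^3dn/\sqrt m$, since otherwise they already hold. With $C$ large in~\eqref{eq:regime}, both~\eqref{eq:hyp} and the condition on the piece length then hold in each application of Lemma~\ref{lem:core} below.

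\subsection{The Spiked Model Is Admissible}
We claim that for $1/L\le\theta\le1/2$, with probability tending to one as $d\to\infty$, the matrix~\eqref{eq:spike} satisfies
\begin{equation}\label{eq:spec}
n\le\lambda_r\le\lambda_1\le5n,\qquad\lambda_{r+1}\le\Big(1-\frac{\sqrt\gamma\,\theta^2}{50}\Big)\lambda_r,\qquad\|Q^\T U\|_F^2\ge\frac{\theta rd}{50}.
\end{equation}
Put $\Theta_a=I+(1+a)UU^\T/\sqrt{dn}$. Given $U$, the matrix $XX^\T/n$ has the law of $\Theta_\theta^{1/2}H\Theta_\theta^{1/2}$, where $H=ZZ^\T/n$. Let $F$ be an orthonormal basis for the columns of $U$, and let
\[
\mu_a=(1+\sqrt\gamma)^2+\sqrt\gamma\,a^2/(1+a).
\]
We use the isotropic Marchenko--Pastur law and eigenvalue rigidity~\cite[Theorems 2.5 and 2.10, Remark 2.7]{bekyy}. With a union bound over the $r^2$ entries, they give the following with probability tending to one: $\|H\|<\mu_{\theta/4}$, and for $a\in\{\theta/4,\theta/2,2\theta\}$,
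\[
\Big\|\mu_aF^\T(\mu_aI-H)^{-1}F-\Big(1+\frac1{(1+a)\sqrt\gamma}\Big)I\Big\|\le L^Cd^{-1/3}.
\]
We also have $\|U^\T U/d-I\|\le L^Cd^{-1/3}$ with probability tending to one.

Let $\Theta=I+FDF^\T$ with $D\succ0$, and let $\mu>\|H\|$. By Sylvester's law of inertia, the number of eigenvalues of $\Theta^{1/2}H\Theta^{1/2}$ above $\mu$ equals the number of positive eigenvalues of $\mu F^\T(\mu I-H)^{-1}F-I-D^{-1}$. So for $\Theta_\theta$, the top $r$ eigenvalues lie in $[\mu_{\theta/2},\mu_{2\theta}]\subseteq[1,5]$, and the others are at most $\mu_{\theta/4}$. For $\Theta_0$, all eigenvalues are at most $\mu_{\theta/4}$. Since $\mu_{\theta/2}-\mu_{\theta/4}\ge\sqrt\gamma\,\theta^2/10$, the first two claims in~\eqref{eq:spec} follow. For a unit vector $w$ in the span of $Q$,
\[
\mu_{\theta/2}\le w^\T\Theta_\theta^{1/2}H\Theta_\theta^{1/2}w\le\mu_{\theta/4}\,w^\T\Theta_\theta\Theta_0^{-1}w\le\mu_{\theta/4}\big(1+\theta\sqrt\gamma\,\|U^\T w\|^2/d\big),
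\]
which proves the third.

Thus $X/\sqrt{5n}$ is admissible for $\Delta=\sqrt\gamma\,\theta^2/50$ and $\epsilon\le1/10$. Given $X$, the law of $U$ is invariant under the reflection $I-2QQ^\T$, because this reflection commutes with $XX^\T$. For at least one of $U$ and its reflection,
\[
\|\widehat Q^\T U\|_F^2\ge\|\widehat Q^\T QQ^\T U\|_F^2\ge\tfrac34\|Q^\T U\|_F^2
\]
whenever $\widehat Q$ has error at most $1/2$. For $\varsigma$ small, our deterministic protocol therefore meets the success condition of Lemma~\ref{lem:core}.

\subsection{Row Pieces}
Choose $d$ of the $n$ columns uniformly at random. Fill them with a scaled $d\times d$ spiked matrix with $\theta=\sqrt{50\Delta}$, and set the other columns to zero.

Consider an entry in a row piece of length at most $\rho$. Given that its column is chosen, the expected length of its piece within the submatrix is at most $1+\rho\gamma\le2\rho\gamma$. This length exceeds $\chi'=200\rho\gamma$ with probability at most $0.01$. So the expected fraction of the submatrix lying in row pieces longer than $\chi'$ is at most $0.61$, and the fraction is at most $0.9$ with probability at least $0.3$. Including the randomness of the layout, this event has probability at least $0.15$, and we fix the layout and columns within it. Lemma~\ref{lem:core}, applied to the transposed submatrix, gives
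\[
B\ge c\,\frac{d^2}{\chi'}\cdot\frac r\theta\ge c\,\frac{r\,dn\,T_1}\rho .
\]

\subsection{Column Pieces}
Put $\theta=(50\Delta/\sqrt\gamma)^{1/2}$. If $\theta\le\theta_0$, we use the $d\times n$ spiked matrix, and Lemma~\ref{lem:core} gives $B\ge c\,r\,dn\,T_2/\chi$. The arguments so far needed only $\epsilon\le1/10$, which proves the last sentence of Lemma~\ref{lem:pieces}.

If $\theta>\theta_0$, then $T_2\le C$, and it suffices to prove $B\ge c\,r\,dn/\chi$. Let $F\in\R^{d\times r}$ be a uniformly random orthonormal matrix, let $Z\in\R^{d\times(n-r)}$ be standard Gaussian, and let $K$ be a large constant. Take
\[
X=[Z,\sqrt{Kn}\,F]/\sqrt{2Kn},\qquad H=(ZZ^\T-(n-r)I)/n .
\]
With probability tending to one, $\|H\|\le4\sqrt\gamma$ and $\|F^\T HF\|\le\sqrt\gamma/K$. In that case $X$ is admissible, and $Q$ spans the top eigenspace of $KFF^\T+H$. First-order perturbation of its spectral projector gives
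\[
\|K(I-FF^\T)QQ^\T F-HF\|\le C\sqrt\gamma/K .
\]
Since $\epsilon\le c\sqrt\gamma$, replacing $Q$ by a successful $\widehat Q$ gives an estimate of $HF$ with error at most $\varsigma\sqrt\gamma$, provided $K$ is large and $c$ is small. Project this estimate onto the Frobenius ball of radius $4\sqrt{r\gamma}$. As $\E\|HF\|_F^4\le Cr^2\gamma^2$, its mean squared error is at most $C\sqrt\varsigma\,r\gamma$. Let $\mathcal V$ be the sum of the conditional variances of the entries of $ZZ^\T F$ given $F$ and the transcript. For $\varsigma$ small, we have shown that
\begin{equation}\label{eq:var}
\E\mathcal V\le r\,dn/10 .
\end{equation}

Under this conditioning, the vectors $z_k$ of entries of $Z$ held by the nodes are independent. Let $C_k$ be their covariances, and let $\Gamma_k=(I-C_k)_+$. As in~\eqref{eq:gam}, $\sum_k\E\|\Gamma_k\|_F^2\le4B$. An entry of $ZZ^\T F$ is a sum of single-node terms and cross terms $z_k^\T A_{kl}z_l$ with $k<l$; put $A_{lk}=A_{kl}^\T$. Once the $z_k$ are centered, the cross terms are orthogonal to each other and to all single-node terms. The variance of the entry is therefore at least
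\[
\sum_{k<l}\tr(C_kA_{kl}C_lA_{kl}^\T)\ge\sum_{k<l}\tr\big((I-\Gamma_k)A_{kl}(I-\Gamma_l)A_{kl}^\T\big)\ge\sum_k\tr\Big(\big(\tfrac12I-\Gamma_k\big)\sum_{l\ne k}A_{kl}A_{kl}^\T\Big).
\]
Summed over the $dr$ entries, the matrix $\sum_{l\ne k}A_{kl}A_{kl}^\T$ is block diagonal over the column pieces of node $k$. Its block for a piece with row set $S$ is $\|F_{S^c}\|_F^2I+(d-|S|)F_SF_S^\T$. The traces of these two terms have the same sum over the pieces of a column. Let $\Gamma_{[S]}$ be the diagonal block of $\Gamma_k$ for the piece. Summing over all column pieces, we obtain
\[
\mathcal V\ge\sum_S(d-|S|)\tr\big(F_S^\T(I-\Gamma_{[S]})F_S\big)-r\sum_S\tr\Gamma_{[S]} .
\]
The terms of the first sum are nonnegative, so we keep only those with $|S|\le\chi$. These pieces contain at least $0.39\,dn$ entries, and $r\le\chi\le d/20$. We have $\E\|F_S\|_F^2=r|S|/d$ and $\E\|F_SF_S^\T\|_F^2\le Cr|S|(|S|+r)/d^2$. The Cauchy--Schwarz inequality now gives
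\[
\E\mathcal V\ge r\,dn/3-C\sqrt{B\,r\chi\,dn}.
\]
Comparing this with~\eqref{eq:var} proves $B\ge c\,r\,dn/\chi$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:main}
Put $m=2dn/N$, $\rho=\sqrt{5mT_1/T_2}$ and $\chi=\sqrt{5mT_2/T_1}$. A node with $m_k\le m$ entries has at most $m_k/\rho$ row pieces longer than $\rho$, and at most $m_k/\chi$ column pieces longer than $\chi$. So at most $m_k^2/(\rho\chi)\le m_k/5$ of its entries lie in pieces of both kinds.

It follows that every balanced layout has at least $2dn/5$ entries in row pieces of length at most $\rho$, or at least $2dn/5$ entries in column pieces of length at most $\chi$. For a random layout, one of these alternatives has probability at least $1/2$. In either case, Lemma~\ref{lem:pieces} shows that the cost is at least
\[
c\,r\,dn\sqrt{T_1T_2/(5m)}\ge cB^\star .
\]

For the upper bound, take $p=\lfloor\sqrt{N\gamma T_1/T_2}\rfloor$ and $q=\lfloor\sqrt{NT_2/(\gamma T_1)}\rfloor$, so that $pq\le N$. Under~\eqref{eq:regime}, all of $p$, $q$, $d/p$ and $n/q$ are large, and so the block layout is balanced. Its blocks have a ratio of samples to features of order $T_1/T_2$. Both $r\,dq\,T_1$ and $r\,np\,T_2$ are at most $B^\star$, and $\ell=\cO(\log n)$. Proposition~\ref{prop:up} completes the proof. \qed

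\begin{thebibliography}{99}
\bibitem{gxb} A. Gang, B. Xiang, and W. U. Bajwa, ``Distributed principal subspace analysis for partitioned big data: Algorithms, analysis, and implementation,'' arXiv:2103.06406, 2021.
\bibitem{deepca} H. Ye and T. Zhang, ``DeEPCA: Decentralized exact PCA with linear convergence rate,'' \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{aem} P. Agui\'e, M. Even, and L. Massouli\'e, ``Improved analysis of the accelerated noisy power method with applications to decentralized PCA,'' arXiv:2602.03682, 2026.
\bibitem{hlp} B. Hendrickson, R. Leland, and S. Plimpton, ``An efficient parallel algorithm for matrix-vector multiplication,'' \emph{Int. J. High Speed Comput.}, 1995.
\bibitem{kvw} R. Kannan, S. Vempala, and D. Woodruff, ``Principal component analysis and higher correlations for distributed data,'' arXiv:1304.3162, 2013.
\bibitem{bwz} C. Boutsidis, D. P. Woodruff, and P. Zhong, ``Optimal principal component analysis in distributed and streaming models,'' arXiv:1504.06729, 2015.
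\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
\bibitem{itt} D. Irony, S. Toledo, and A. Tiskin, ``Communication lower bounds for distributed-memory matrix multiplication,'' \emph{J. Parallel Distrib. Comput.}, 2004.
\bibitem{bdd} G. Ballard, J. Demmel, and I. Dumitriu, ``Minimizing communication for eigenproblems and the singular value decomposition,'' arXiv:1011.3077, 2010.
\bibitem{thompson} C. D. Thompson, ``Area-time complexity for VLSI,'' in \emph{Proc. STOC}, 1979.
\bibitem{garber} D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford, ``Faster eigenvector computation via shift-and-invert preconditioning,'' arXiv:1605.08754, 2016.
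\bibitem{lazy} Z. Allen-Zhu and Y. Li, ``LazySVD: Even faster SVD decomposition yet without agonizing pain,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{xu} P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. R\'e, ``Accelerated stochastic power iteration,'' in \emph{Proc. AISTATS}, 2018.
\bibitem{bbp} J. Baik, G. Ben Arous, and S. P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, 2005.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, 2020.
\bibitem{em} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, 2022.
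\bibitem{dh} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' arXiv:2204.07526, 2022.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{bekyy} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau, and J. Yin, ``Isotropic local laws for sample covariance and generalized Wigner matrices,'' arXiv:1308.5729, 2013.
\end{thebibliography}
\end{document}
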